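# Exponential Error Amplification in Data-to-Data Flow Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Flow matching can connect two arbitrary distributions. This is commonly done along straight lines between independent samples, with a small amount $\gamma$ of Gaussian noise. The general Wasserstein error bound for the resulting deterministic flow is exponential in $1/\gamma$. We show that this is the true behaviour, already in the plane. A relative change of $e^{-c/\gamma}$ in the target density can turn the exact flow map from the identity into a map that moves a constant fraction of the mass by a constant distance. A uniform velocity error of $e^{-c/\gamma}$ can cause a constant error in the generated law. We also prove a matching upper bound for all bounded data, with an exponent governed by the irreducible training loss. In every fixed dimension $d\ge2$, learning the flow matching coupling therefore takes $e^{\Theta(1/\gamma)}$ samples in the worst case. Polynomially many suffice if the noise is raised in the middle of the path.

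## 1 Introduction

Flow matching learns a deterministic map between two distributions by regressing on the velocity of a random path that joins them (Lipman et al., 2023; Liu et al., 2023; Albergo et al., 2023). The source need not be Gaussian, so the method can translate one data set into another. A standard recipe joins independent samples by straight lines and adds noise of a small size $\gamma$ (Tong et al., 2024).

Benton et al. (2024) bounded the Wasserstein error of this procedure in terms of the $L^2$ velocity error, under a regularity condition on the data. Their bound is exponential in $\int_0^1dt/\gamma_t$, where $\gamma_t$ is the noise level at time $t$. They control this factor by letting the noise grow to the size of the data halfway along the path. For the standard recipe, the factor is exponential in $1/\gamma$. It comes from applying Grönwall's lemma with a worst-case Lipschitz constant, so it could have been an artefact of the proof.

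We determine the true exponent. First, we show that flow matching between two planar densities can execute an essentially arbitrary sequence of shears, written into the target density. Order $1/\gamma$ shears fit into one run. This gives exponential lower bounds on the velocity accuracy and on the sample size of any estimator of the coupling. Second, we prove a matching upper bound without a regularity condition on the data. Together, these results show that mid-path noise and optimal transport couplings each give an exponential worst-case improvement in the velocity accuracy required.

### 1.1 Related work

**Error bounds:** For a Gaussian source, Gao et al. (2024) and Stéphanovitch (2026) control the Lipschitz constant of the velocity under structural assumptions on the target. Huang et al. (2025) obtain polynomial total variation bounds for diffusion ODEs, given bounds on second derivatives of the learned field. For two general marginals, Mena et al. (2025) obtain estimation rates for the rectified flow map between smooth densities.

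**Negative results:** Li et al. (2024) show that score accuracy alone does not control the total variation error of an ODE sampler. Zhou (2026) constructs accurate fields whose Euler discretisations diverge in Wasserstein distance through rare overshoots. Hertrich et al. (2025) show that rectified flow need not recover optimal transport. Our lower bound concerns the exact ODE and holds in a bounded weak metric. Its statistical form applies to every estimator.

**Techniques:** Alternating shears with random phases are due to Pierrehumbert (1994). Negative moments of the distance between two trajectories are a standard tool for random flows (Baxendale and Stroock, 1988; Blumenthal et al., 2023). The new steps are to realise such a flow by flow matching, and to handle the dependence on future phases that Gaussian smoothing creates. Our upper bound combines the logarithmic estimate of Crippa and De Lellis (2008), the Jacobian formula of Benton et al. (2024), and a version of the formula for the derivative of the minimum mean square error (Guo et al., 2011).

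## 2 Background on flow matching

Let $U_0\sim\pi_0$ and $U_1\sim\pi_1$ take values in the closed ball $B(0,R)\subset\mathbb R^d$. They are independent unless stated otherwise. Given a smooth schedule $\gamma:[0,1]\to(0,\infty)$ and an independent $Z\sim\mathcal N(0,I_d)$, set
$$S_t=(1-t)U_0+tU_1,\qquad X_t=S_t+\gamma_tZ,\qquad v(x,t)=\mathbb E[\dot X_t\mid X_t=x].$$
Write $\gamma_*=\max_t\gamma_t$, $\gamma_{\min}=\min_t\gamma_t$ and $\tilde\pi_i=\mathrm{Law}(X_i)$.

Put $G_t=\dot S_t-(\dot\gamma_t/\gamma_t)S_t$ and $\bar G_t(x)=\mathbb E[G_t\mid X_t=x]$. Eliminating $Z$ and differentiating the posterior gives
$$v(x,t)=\frac{\dot\gamma_t}{\gamma_t}x+\bar G_t(x),\qquad \nabla\bar G_t(x)=\frac{\mathrm{Cov}_x(G_t,S_t)}{\gamma_t^2}=-\frac{\mathrm{Cov}_x(G_t,Z)}{\gamma_t},\tag{1}$$
where the subscript denotes conditioning on $X_t=x$. Thus $v$ is smooth and globally Lipschitz in $x$. Its flow $\Phi_t$ carries $\tilde\pi_0$ to $\mathrm{Law}(X_t)$ (Liu et al., 2023). We call $T=\Phi_1$ the *flow matching map* and $\Gamma=\mathrm{Law}(X_0,T(X_0))$ the *flow matching coupling*.

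A learned field $\hat v$ is assumed to be continuous, to be $C^1$ in $x$, and to have a global flow $\hat\Phi_t$. We define $\hat T$ and $\hat\Gamma$ as above, and let $\hat\pi_1=\mathrm{Law}(\hat T(X_0))$. Its $L^2$ error is $(\int_0^1\mathbb E|\hat v-v|^2(X_t,t)\,dt)^{1/2}$. We compare laws using the transport distance $\bar W_1$ with cost $\min(|x-y|,1)$, so that $\bar W_1\le W_1\le W_2$.

A random vector $S$ is *$\lambda$-regular* if $\|\mathrm{Cov}(S\mid S+uZ=x)\|_{\rm op}\le\lambda u^2$ for all $u>0$ and all $x$. Suppose that every $S_t$ is $\lambda$-regular and $\gamma$ is concave. Benton et al. (2024, Theorems 1–3) show that $v(\cdot,t)$ is then $K_t$-Lipschitz, where $K_t=(\lambda|\dot\gamma_t|+2\sqrt\lambda R)/\gamma_t$. They deduce that every smooth $K_t$-Lipschitz field with $L^2$ error $\varepsilon$ satisfies
$$W_2(\hat\pi_1,\tilde\pi_1)\le\varepsilon\Big(\frac{\gamma_*}{\gamma_{\min}}\Big)^{2\lambda}\exp\Big\{2\sqrt\lambda R\int_0^1\frac{dt}{\gamma_t}\Big\}.\tag{2}$$

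## 3 Main results

The lower bound holds for every schedule of small amplitude that satisfies the following condition.

**Assumption 1** (Regular schedule). *The schedule is concave, and its second and third derivatives are at most $1$ in absolute value on $[3/4,5/6]$.*

This covers constant schedules. It also covers the Brownian bridge schedules $\gamma_t=\gamma\sqrt{(t+a)(1+a-t)}$, for small $\gamma$ and any $a\in(0,1]$.

For $x\in\mathbb R^2$, write $x_\pm=x_1\pm x_2$. Let $K=\{|x_+|\le2,\ |x_-|\le4\}$. This is a rectangle of area $16$ contained in $B(0,4)$.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. For every schedule satisfying Assumption 1 with $\gamma_*\le c$, there are probability densities $\pi,\pi'$ on $K$ with*
$$c\le\pi\le C\gamma_*^{-2},\qquad |\pi'/\pi-1|\le e^{-c/\gamma_*},$$
*such that the following hold.*

1. *The flow matching maps $T$ for $(\pi,\pi)$ and $T'$ for $(\pi,\pi')$ satisfy*
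$$\mathbb P\big(|T(X_0)-T'(X_0)|\ge c\big)\ge c.$$
*If $\gamma_t=\gamma_{1-t}$, then $T$ is the identity.*

2. *For the pair $(\pi,\pi)$, there is a smooth field $\hat v$ with*
$$\sup|\hat v-v|\le e^{-c/\gamma_*},\qquad \sup\|\nabla(\hat v-v)\|_{\rm op}\le C/\gamma_*,\qquad \bar W_1(\hat\pi_1,\tilde\pi_1)\ge c.$$

3. *For the pair $(\pi,\pi)$, every $S_t$ is $\lambda$-regular with $\lambda=C\log(1/\gamma_*)$.*

After increasing $\lambda$ by a constant factor, the field in part 2 is $K_t$-Lipschitz. The example therefore satisfies all the hypotheses of (2). For constant noise $\gamma$, that bound allows an amplification of $\exp\{C\sqrt{\log(1/\gamma)}/\gamma\}$, and Theorem 1 exhibits an amplification of $\exp\{c/\gamma\}$.

We prove parts 1 and 2 in Sections 3.1–3.3, and part 3 in Appendix B. The upper bound is in Section 3.4.

### 3.1 Writing a differential equation into the data

The idea is to give the source narrow spikes and the target fine patterns. The lines from a spike to a pattern carry a moving copy of that pattern. When the copy passes through a background at rest, it pushes each point by an amount proportional to the pattern mass that crosses it. The result is a shear.

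We choose a small constant $r$, then large constants $L$ and $M$, in that order. Finally we take $\gamma_*$ small. Set
$$k_*=\Big\lfloor\frac{r}{2LM\gamma_*}\Big\rfloor,\qquad N=2Lk_*,\qquad h=\frac rN,$$
so that $M\gamma_*\le h\le2M\gamma_*$. A quantity is *negligible* if it is at most $Ce^{-c/\gamma_*^2}$. A velocity at time $t$ is negligible if it is at most $C(1+|\dot\gamma_t|)e^{-c/\gamma_t^2}$. Concavity gives $\int_0^1|\dot\gamma_t|\,dt\le2\gamma_*$.

A *program* is a measurable field
$$F(w,\theta)=\big(F_1(w_2,\theta),\,F_2(w_1,\theta)\big),\qquad (w,\theta)\in\mathbb R^2\times\mathbb R,$$
with $|F_i|\le r/100$, which vanishes for $|\theta|>3N$. We turn a program into a density in two steps.

First, let $\tilde F_i(u,\theta)$ equal $F_i(u/h,\theta)$ for $|u|\le2r$, and zero for $|u|>4r$. On $2r<|u|\le4r$, let it be the unique affine function of $u$ for which $\int\tilde F_i\,du=\int u\tilde F_i\,du=0$. Solving these two equations gives $|\tilde F_i|\le r/50$.

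Second, let $m=16+4r$, let $u_a$ be the uniform probability density on $B(a,\gamma_*)$, and define
$$g_i(e_i/4+z)=\frac mr\,\tilde F_i(z_{3-i},-z_+/h),\qquad \varsigma=r\big(u_{-e_1}+u_{-e_2}+2u_{(e_1+e_2)/2}\big),$$
$$\pi_F=(1_K+\varsigma+g_1+g_2)/m.$$
We call $1_K$ the background, $\varsigma$ the spikes and $g_1,g_2$ the patterns. Each $g_i$ is supported in $B(e_i/4,9r)$ and satisfies $|g_i|\le1/2$. It has zero mass and zero first moment on every line $\{x_+=\text{const}\}$. Hence $\pi_F$ is a centred probability density on $K$, with $1/(2m)\le\pi_F\le C\gamma_*^{-2}$.

For $t\ge3/4$ we use the variables
$$y=\frac xt,\qquad s=\frac{1-t}t,\qquad \tau=\frac14-s,\qquad \sigma=\frac{\gamma_t}t.$$
The times $t=3/4,\ 5/6,\ 1$ correspond to $\tau=-1/12,\ 1/20,\ 1/4$. Let $\Xi=sV+\sigma Z$, where $V$ is uniform on $B(0,\gamma_*)$ and independent of $Z$. For a program $F$, put
$$f(y,\tau)=F\Big(\frac yh,\frac{\tau-y_+}h\Big),\qquad Q=\mathbb Ef(y-\Xi,\tau),\qquad H=\mathbb E\big[(\partial_\tau\Xi)\,f_+(y-\Xi,\tau)\big].$$

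**Lemma 1.** *Let $r_0=10^{-3}$ and $r\le r_0/10$. Let the source and target be the densities of any two programs, and let $\gamma_*$ be small enough.*

*(a) On $B(0,r_0)$, with $C_1$ independent of $r$,*
$$|v|\le C_1(|x|+r+|\dot\gamma_t|),\qquad \|\nabla v\|_{\rm op}\le C_1(1+|\dot\gamma_t|)/\gamma_t.$$

*(b) On $B(0,r_0)\times[0,3/4]$, changing the target's program changes $v$ negligibly.*

*(c) Let $t\ge3/4$ and $y\in[-r,r]^2$, and compute $Q,H$ from the target's program. Up to negligible errors, $X_t/t$ has density $(1+Q_+)/m$, and the flow obeys*
$$\frac{dy}{d\tau}=\frac{Q+H}{1+Q_+}.\tag{3}$$

The proof is in Appendix A.1. We will use two consequences of (a).

First, Grönwall's lemma lets us fix $r$ so that every trajectory lying in $B(0,r)$ at time $3/4$ lies in $B(0,r_0/2)$ at all earlier times.

Second, inside $B(0,r_0)$, negligible velocities have a negligible effect up to time $5/6$. Indeed, concavity gives $\gamma_{t'}\ge\gamma_t/6$ for $t\le t'\le5/6$. An error made at time $t$ is therefore amplified by at most $e^{C/\gamma_t}$, which is absorbed by $e^{-c/\gamma_t^2}$.

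Now set $w=y/h$ and use $\theta=(\tau-y_+)/h$ as time. Along (3) we have $h\,d\theta/d\tau=(1-H_+)/(1+Q_+)$. So (3) becomes
$$\frac{dw}{d\theta}=b(w,\theta):=\frac{Q+H}{1-H_+}.\tag{4}$$
If $\Xi$ were zero, this would be exactly $dw/d\theta=F(w,\theta)$. In this sense the flow executes the target's program.

We use (4) only for $hw\in[-r,r]^2$ and $|\theta|\le3N$. There $|\tau|\le5r$, $|H|\le Cr\gamma_*$ and $|b|\le r/50$. In particular, the trajectories considered below never leave this square.

### 3.2 Separation of nearby trajectories

For phases $\omega,\omega'$, consider the pair of shears
$$\Sigma(w)=\big(\tilde w_1,\ w_2+A\sin(\tilde w_1+\omega')\big),\qquad \tilde w_1=w_1+A\sin(w_2+\omega).$$

**Lemma 2.** *There is an absolute constant $A\ge1$ such that, for independent uniform phases, all $w$ and all $u\ne0$,*
$$\mathbb E|\nabla\Sigma(w)u|^{-1/4}\le\tfrac14|u|^{-1/4}.$$

*Proof.* For a uniform angle $\phi$ and real $p,q$, we have
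$$\mathbb E|p+q\cos\phi|^{-1/4}\le C_0\max(|p|,|q|)^{-1/4}.$$
This is immediate if $|p|\ge2|q|$. Otherwise it follows from $\mathbb P(|p+q\cos\phi|\le z|q|)\le C\sqrt z$.

The coordinates of $\nabla\Sigma(w)u$ are $\tilde u_1=u_1+Au_2\cos\phi$ and $\tilde u_2=u_2+A\tilde u_1\cos\phi'$, where $\phi,\phi'$ are independent and uniform. Applying the inequality twice gives $\mathbb E|\tilde u_2|^{-1/4}\le2C_0^2A^{-1/4}|u|^{-1/4}$. Take $A$ large. ∎

Fix $L$ and $\psi\in C_c^\infty(1,L-1)$ with $\int\psi=A$ and $|\psi|\le r/100$. Let $\theta_k=2Lk$. Our program $F$ is a sum of $k_*+1$ blocks. For $1\le k\le k_*$, block $k$ is
$$F^{(k)}=\big(\psi(\theta-\theta_{k-1})\sin(w_2+\omega_k),\ \ \psi(\theta-\theta_{k-1}-L)\sin(w_1+\omega_k')\big).$$
Its flow over $[\theta_{k-1},\theta_k]$ is the map $\Sigma_k$ with phases $\omega_k,\omega_k'$.

The last block is one long shear, which turns a separation of order $h$ in $y$ into one of order one:
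$$F^{(k_*+1)}=\psi_*(\theta)\sin(\nu w_{3-\iota}+\omega_*)\,e_\iota.$$
Here $0\le\psi_*\le r/100$ is smooth, is supported in $(N+1,2N)$, and equals $r/100$ on $[N+2,2N-1]$. Its first three derivatives are bounded by an absolute constant. All phases, the frequency $\nu\in[1,2]$ and the direction $\iota\in\{1,2\}$ are independent and uniform.

Let $b^k$ be the field (4) for the sum $F^{\le k}$ of the first $k$ blocks. Thus $b^0=0$ and $b^{k_*+1}=b$. **In the rest of this subsection, constants do not depend on $M$ or $\gamma_*$.** The $C^j$ norms below are taken in $w$.

**Lemma 3.** *For $M$ large and $\gamma_*$ small,*
$$\|b^k-F^{\le k}\|_{C^2}\le\frac CM,\qquad\text{and}\qquad \|b^{k+1}-b^k\|_{C^1}\le\frac CMe^{-(\theta_k-\theta)^2}\quad\text{for }\theta\le\theta_k.$$
*For $\theta\ge N$, we also have $|b_{3-\iota}|\le CM^{-1}e^{-(\theta-N)^2}+C\gamma_*$.*

The proof is in Appendix A.2. Define $\Psi(y)=h\,w(3N)$, where $w$ solves (4) with $w(-N)=y/h$. By Lemma 3, $\Psi$ is $e^{C/\gamma_*}$-Lipschitz. Put $\eta=16^{-k_*}$.

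**Proposition 1.** *There is $c_*>0$ such that, for $M$ large and $\gamma_*$ small, any fixed $y,y'\in[-r/3,r/3]^2$ with $|y-y'|\ge h\eta$ satisfy*
$$\mathbb P\big(|\Psi(y)-\Psi(y')|\ge c_*\big)\ge1/24.$$

*Proof.* Because of the smoothing, the position at time $\theta_k$ depends on all the phases, including later ones. We first remove this dependence.

*Step 1: an adapted approximation.* Let $w^k,w'^k$ solve the equation with field $b^k$, starting from $y/h,y'/h$ at time $-N$. Put
$$\Delta^k=w'^k-w^k,\qquad P_k=w^k(\theta_k),\qquad D_k=\Delta^k(\theta_k).$$
Then $P_k$ and $D_k$ depend only on the first $k$ blocks.

Fix $0\le k\le k_*$ and write $u=\theta_k-\theta\ge0$. Lemma 3 and Grönwall's lemma give
$$|w^{k+1}-w^k|(\theta)+|w'^{k+1}-w'^k|(\theta)\le\frac CM\int_u^\infty e^{Cz-z^2}\,dz\le\frac CMe^{-u^2/2}.\tag{5}$$
The difference $\Delta^k$ solves $\partial_\theta\Delta^k=\mathcal A^k\Delta^k$, where
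$$\mathcal A^k=\int_0^1\nabla b^k(w^k+z\Delta^k,\theta)\,dz.$$
By Lemma 3 and (5), $\|\mathcal A^k\|\le C$ and $\|\mathcal A^{k+1}-\mathcal A^k\|\le CM^{-1}e^{-u^2/2}$. Solving backwards gives $|\Delta^k(\theta)|\le e^{Cu}|D_k|$. Duhamel's formula now yields the relative estimate
$$|\Delta^{k+1}(\theta_k)-D_k|\le\frac CM|D_k|\int_0^\infty e^{2Cu-u^2/2}\,du\le\frac CM|D_k|.\tag{6}$$

*Step 2: exponential growth.* For $k<k_*$, the flow of $b^{k+1}$ over $[\theta_k,\theta_{k+1}]$ is $C$-bi-Lipschitz. By Lemma 3, it is within $C/M$ of $\Sigma_{k+1}$ in $C^1$. Since $\Sigma_{k+1}$ has bounded second derivatives, (5) and (6) give
$$|D_{k+1}-\nabla\Sigma_{k+1}(P_k)D_k|\le C(M^{-1}+|D_k|)|D_k|,\qquad |D_{k+1}|\ge|D_k|/C.$$
Also $|\nabla\Sigma_{k+1}(P_k)D_k|\ge|D_k|/C$. So if $M$ is large and $|D_k|$ is below a small constant, then
$$|D_{k+1}|\ge\tfrac12|\nabla\Sigma_{k+1}(P_k)D_k|.$$
If $|D_k|$ is above that constant, then $|D_{k+1}|\ge c$. Conditioning on the first $k$ blocks and using Lemma 2, we obtain
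$$\mathbb E|D_{k+1}|^{-1/4}\le\tfrac12\,\mathbb E|D_k|^{-1/4}+C.$$
Since $|D_0|\ge16^{-k_*}$, it follows that $\mathbb E|D_{k_*}|^{-1/4}\le C$. Write $D=D_{k_*}$ and $P=P_{k_*}$. By Markov's inequality, $|D|\ge c_1$ with probability at least $1/2$.

*Step 3: the long shear.* Condition on the first $k_*$ blocks, and suppose that $|D|\ge c_1$. With probability at least $1/2$, the direction $\iota$ satisfies $|D\cdot e_{3-\iota}|\ge c_1/2$. By symmetry, assume $\iota=1$.

By (5), the two solutions of (4) at time $N$ are within $C/M$ of $P$ and $P+D$. By Lemma 3 and $\gamma_*N\le1/M$, their second coordinates change by at most $C/M$ on $[N,3N]$. Let $A_*=\int\psi_*\ge rN/200$. At time $3N$, their first coordinates differ by
$$D\cdot e_1+2A_*\sin\big(\tfrac\nu2D\cdot e_2\big)\cos\big(\omega_*+\nu(P+\tfrac12D)\cdot e_2\big)+O(N/M).$$
With probability at least $1/2$ over $\nu$, the sine has modulus at least a constant $c_2>0$ depending only on $c_1$. With probability at least $1/3$ over $\omega_*$, the cosine then has modulus at least $1/2$ and the first two terms do not have opposite signs.

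These four events occur together with probability at least $1/24$. When they do, $hN=r$ gives
$$|\Psi(y)-\Psi(y')|\ge r\,(rc_2/200-C/M).$$
This is at least a positive constant once $M$ is large. ∎

### 3.3 Lower bound on the error of flow matching

From now on $M$ is fixed, so $e^{-C/\gamma_*}\le\eta\le e^{-c/\gamma_*}$. Let $\mathcal Q=[-r/4,r/4]^2$.

*Proof of Theorem 1, part 1.* Let $F^0=(\eta1_{[-3N,-2N]}(\theta),0)$, and set
$$\pi=\pi_F,\qquad \pi'=\pi_{F+F^0}.$$
Then $|\pi'/\pi-1|\le C\eta$, as required.

For $y\in\mathcal Q$, run (3) with the program $F^0$ alone, from $\tau=-1/12$ until $\theta=-N$. Call the endpoint $J(y)$. For this program,
$$0\le Q_1\le\eta,\qquad Q_2=0,\qquad |H|\le C\gamma_*\eta.$$
Moreover, $Q_1\ge\eta/2$ on the middle half of $[-3N,-2N]$, which takes $\tau$-time at least $r/4$ to cross. Hence, for small $\gamma_*$,
$$h\eta\le|J(y)-y|\le\eta.$$

The map $J$ does not depend on the random parameters. By Proposition 1 and Fubini's theorem, we can fix those parameters so that
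$$\mathcal G=\{y\in\mathcal Q:|\Psi(y)-\Psi(J(y))|\ge c_*\}$$
has area at least $|\mathcal Q|/24$.

A part of a program at $\theta$-distance at least $N$ contributes to (3) only when $|\Xi_+|\ge r$. Its contribution is therefore negligible. For the same reason, the whole right side of (3) is negligible for $t\ge5/6$.

Consider a trajectory whose rescaled position at $t=3/4$ is $y\in\mathcal Q$, up to a negligible error. By Lemma 1 and the preceding paragraph, it ends negligibly close to $\Psi(y)$ for the pair $(\pi,\pi)$. For the pair $(\pi,\pi')$, it ends negligibly close to $\Psi(J(y))$.

Now take an initial point $x$ with $\frac43\Phi_{3/4}(x)\in\mathcal G$, where $\Phi$ is the flow for $(\pi,\pi)$. By Lemma 1(c), such points have probability at least $|\mathcal G|/(2m)$. Their trajectories lie in $B(0,r_0/2)$ up to time $3/4$. By Lemma 1(b), the two flows started at $x$ are negligibly close at that time. Therefore $|T(x)-T'(x)|\ge c_*/2$.

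Finally, suppose $\gamma_t=\gamma_{1-t}$. Exchanging $U_0$ and $U_1$ gives the familiar symmetry $v(x,1-t)=-v(x,t)$ for the pair $(\pi,\pi)$. Every trajectory retraces its path, so $T$ is the identity. ∎

*Proof of Theorem 1, part 2.* Choose a coordinate $i$ such that $|\Psi_i(y)-\Psi_i(J(y))|\ge c_*/2$ on at least a fraction $1/48$ of $\mathcal Q$.

Tile $\mathcal Q$ by square cells of side $l\in[\sqrt\eta,2\sqrt\eta]$. The *core* of a cell is the concentric closed square of side $(1-\beta)l$, where $\beta\le1/400$ is a small constant. Since $|J(y)-y|\le\eta$, the points $y$ and $J(y)$ lie in a common core outside a fraction $2\beta+o(1)$ of $\mathcal Q$. Here $o(1)$ refers to $\gamma_*\to0$. Hence $\Psi_i$ oscillates by at least $c_*/2$ on at least a fraction $1/100$ of the cores.

For each cell $q$, choose a point $y_q$ in its core. Choose also a smooth cutoff $0\le\chi_q\le1$, supported in $q$, that equals $1$ on the core, vanishes within $\beta l/4$ of the cell boundary, and has gradient at most $C/(\beta l)$. Let $\varphi\ge0$ be a fixed smooth function supported in $(-1/12,-1/24)$ with integral $1$. Define
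$$e(y,\tau)=\frac B{\gamma_*}\varphi(\tau)\sum_q\chi_q(y)(y_q-y),\qquad \hat v(x,t)=v(x,t)+\frac1te(x/t,\tau).$$
This adds $e$ to $dy/d\tau$. For fixed $B$ and $\beta$, we have $|e|\le C\sqrt\eta/\gamma_*$ and $\|\nabla e\|_{\rm op}\le C/\gamma_*$. These are the required bounds on $\hat v-v$.

While $e$ acts, the unperturbed velocity $dy/d\tau$ is negligible on $[-r,r]^2$. Trajectories that are outside $\mathcal Q$ at $t=3/4$ therefore never meet the support of $e$. Up to negligible errors, the others stay in their cells, and each core contracts to within $e^{-B/\gamma_*}$ of $y_q$. Since $\Psi$ is $e^{C/\gamma_*}$-Lipschitz, a large constant $B$ makes every core point end at $\Psi(y_q)+o(1)$.

Make this construction twice, with $y_q$ maximising and then minimising $\Psi_i$ on each core. Test the two output laws against the coordinate $x_i$, clipped to $[-1/2,1/2]$. All affected trajectories end in $[-r,r]^2$, so the two expectations differ by at least
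$$\frac{|\mathcal Q|}m\Big((1-2\beta)\frac{c_*}{200}-4\beta r-o(1)\Big).$$
For small $\beta$, this is at least a positive constant. The two laws are thus a constant distance apart in $\bar W_1$, and one of them is a constant distance from $\tilde\pi_1$. ∎

### 3.4 A matching upper bound

We now allow any dimension, any schedule and any coupling of $U_0,U_1$ in $B(0,R)$. In place of a uniform Lipschitz constant, we use its local average
$$\Lambda_\rho(\hat v)=\int_0^1\mathbb E\sup_{|y-X_t|\le\rho}\|\nabla\hat v(y,t)\|_{\rm op}\,dt.$$
Let $\mathcal E_t=\mathbb E|\dot X_t-v(X_t,t)|^2$ be the irreducible training loss at time $t$. Define
$$\ell=\int_0^1\frac{\sqrt{\mathcal E_t}+|\dot\gamma_t|}{\gamma_t}\,dt,\qquad \Omega_t=2+\frac{|\dot\gamma_t|}{\gamma_t},\qquad \Omega=\int_0^1\Omega_t\,dt.$$

**Theorem 2.** *Let $0<\rho\le\gamma_{\min}^4/(2R^3\Omega)$.*

1. *Suppose $\int_0^1\mathbb E|\hat v-v|(X_t,t)\,dt\le\varepsilon$, as holds when the $L^2$ error is at most $\varepsilon$. Then*
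$$\mathbb P\big(|\hat T(X_0)-T(X_0)|\ge\rho\big)\le\frac{1+\Lambda_\rho(\hat v)}{\log(1+\rho/\varepsilon)}.$$

2. *The true field satisfies $\Lambda_\rho(v)\le1+\sqrt d\,\ell$.*

3. *For at least half of all $\kappa\in[1/2,1]$, the true field for the schedule $\sqrt\kappa\,\gamma_t$ satisfies the dimension-free bound $\Lambda_{\rho/4}\le1+3\ell$. Here $\Lambda$ is computed for the new schedule and $\ell$ for the original one.*

*Proof.* Let $\Delta_t=|\hat\Phi_t(X_0)-\Phi_t(X_0)|$. Until $\Delta_t$ reaches $\rho$,
$$\frac d{dt}\log\Big(1+\frac{\Delta_t}\varepsilon\Big)\le\sup_{|y-\Phi_t(X_0)|\le\rho}\|\nabla\hat v(y,t)\|_{\rm op}+\frac{|\hat v-v|(\Phi_t(X_0),t)}\varepsilon.$$
The time integral of the right side has mean at most $\Lambda_\rho(\hat v)+1$. Markov's inequality gives part 1.

We have $|G_t|\le R\Omega_t$. The second derivative of $\bar G_t$ is $\gamma_t^{-4}$ times the third conditional central moment of $(G_t,S_t,S_t)$. Thus
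$$\|\nabla\bar G_t\|\le R^2\Omega_t/\gamma_t^2,\qquad \|\nabla^2\bar G_t\|\le2R^3\Omega_t/\gamma_t^4.\tag{7}$$
It follows that $\Lambda_\rho(v)\le\Lambda_0(v)+1$. Since $\mathcal E_t=\mathbb E|G_t-\bar G_t(X_t)|^2$, equation (1) and Cauchy–Schwarz give
$$\mathbb E\|\nabla\bar G_t(X_t)\|_{\rm op}\le\sqrt{d\,\mathcal E_t}/\gamma_t.$$
This proves part 2.

For part 3, fix $t$ and note that $G_t$ does not depend on $\kappa$. Let $p_u$ be the density of $S_t+\sqrt uZ$, and let $\bar G^u$ be the regression function of $G_t$ on this variable. Both $p_u$ and $p_u\bar G^u$ solve the heat equation. Hence
$$(\partial_u-\tfrac12\Delta)(p_u|\bar G^u|^2)=-p_u\|\nabla\bar G^u\|_F^2.$$
Integrating in space, which is justified by Gaussian decay, gives
$$\partial_u\,\mathbb E|G_t-\bar G^u|^2=\mathbb E\|\nabla\bar G^u\|_F^2.$$
Now integrate over $u=\kappa\gamma_t^2$. For $\kappa$ uniform on $[1/2,1]$, the mean of $\mathbb E\|\nabla\bar G^u\|_F^2$ is at most $2\mathcal E_t/\gamma_t^2$. The mean of $\Lambda_0$ is therefore at most $\sqrt2\,\ell$. Markov's inequality and (7) finish the proof. ∎

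## 4 Application to the choice of noise and coupling

Fix $d\ge2$ and $R=4$. We compare three designs, all with the same small endpoint noise $\gamma$.

| Design | Coupling of $U_0,U_1$ | Schedule $\gamma_t$ | Exponent $\ell_0$ |
|---|---|---|---|
| Standard | independent | $\gamma$ | $1/\gamma$ |
| Mid-path noise | independent | $\sqrt{\gamma^2+t(1-t)}$ | $\log(1/\gamma)$ |
| Optimal transport | optimal for quadratic cost | $\gamma$ | $\log(1/\gamma)$ |

The second schedule is, up to scaling, the one suggested by Benton et al. (2024).

**Lemma 4.** *For $\gamma\le1/2$ and all data in $B(0,4)$, each design has $\ell\le C\sqrt d\,\ell_0$.*

*Proof.* We always have $\mathcal E_t\le\mathbb E|\dot X_t|^2\le4R^2+d\dot\gamma_t^2$. This settles the first design. It also settles the second, for which $\int dt/\gamma_t\le4$ and $\int|\dot\gamma_t|/\gamma_t\,dt\le2\log(1/\gamma)$.

Any two pairs $(a,b),(a',b')$ in the support of an optimal coupling satisfy $\langle a-a',b-b'\rangle\ge0$. Therefore
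$$|(1-t)(a-a')+t(b-b')|\ge\min(t,1-t)\,|(b-a)-(b'-a')|.$$
Apply this to two conditionally independent draws given $X_t$. Since $\mathbb E|S_t-\mathbb E[S_t\mid X_t]|^2\le d\gamma^2$, we get
$$\sqrt{\mathcal E_t}\le\sqrt d\,\gamma/\min(t,1-t).$$
Use this bound on $[\gamma,1-\gamma]$, and $\sqrt{\mathcal E_t}\le2R$ elsewhere. ∎

Following Benton et al. (2024), we restrict the learned field to a class that contains the true one. Take
$$\mathcal V=\{\hat v:\Lambda_{\gamma^5}(\hat v)\le C_d\ell_0\},$$
with $C_d$ large. For the two independent designs, let $n^*$ be the least $n$ for which some estimator $\hat\Gamma$, given $n$ samples from each marginal, achieves $\mathbb E\bar W_1(\hat\Gamma,\Gamma)\le\delta$ for all $\pi_0,\pi_1$ in $B(0,4)$.

**Theorem 3.** *There are absolute constants $c,\delta_0>0$ such that the following holds for $d\ge2$, $0<\delta\le\delta_0$ and all sufficiently small $\gamma$.*

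1. *In each design, $v\in\mathcal V$. Every $\hat v\in\mathcal V$ with $L^2$ error at most $e^{-C_{d,\delta}\ell_0}$ satisfies*
$$\bar W_1(\hat\pi_1,\tilde\pi_1)\le\bar W_1(\hat\Gamma,\Gamma)\le\delta.$$
*In the standard design, there are data and a field $\hat v\in\mathcal V$ with $L^2$ error at most $e^{-c/\gamma}$ for which $\bar W_1(\hat\pi_1,\tilde\pi_1)>\delta$.*

2. *In the standard design,*
$$e^{c/\gamma}\le n^*\le e^{C_{d,\delta}/\gamma}.$$
*With mid-path noise, $n^*\le\gamma^{-C_{d,\delta}}$.*

*Proof.* In all three designs $\Omega\le2+2\log(1/\gamma)$, so $\rho=\gamma^5$ is allowed in Theorem 2. That theorem and Lemma 4 give the positive statements in part 1.

For the lower bounds, place the data of Theorem 1 in $\mathbb R^2\times\{0\}$. With constant noise, the flow fixes the other coordinates. The field in Theorem 1(2) has $\Lambda_\rho(\hat v)\le\Lambda_\rho(v)+C/\gamma$, so it lies in $\mathcal V$. This completes part 1.

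In Theorem 1(1), the map $T$ is the identity. Testing against $\min(|x-y|,1)$ therefore shows that the two couplings satisfy $\bar W_1(\Gamma,\Gamma')\ge c$. The two laws of the sample are within $ne^{-c/\gamma}$ in total variation. If this is at most $1/2$, the triangle inequality shows that the two risks of any estimator sum to at least $\bar W_1(\Gamma,\Gamma')/2$. This proves the lower bound on $n^*$.

For the upper bounds, output the exact flow matching coupling of the empirical measures $\pi_0',\pi_1'$. Mark its associated objects with primes, and let
$$\alpha=W_1(\pi_0,\pi_0')+W_1(\pi_1,\pi_1').$$
Couple the endpoints so that $\mathbb E|S_t-S_t'|\le\alpha$ and $\mathbb E|G_t-G_t'|\le\Omega_t\alpha$. Translating the noise density by $z$ changes it by at most $|z|/\gamma$ in $L^1$. The densities $p_t,p_t'$ of $X_t,X_t'$ therefore satisfy
$$\|p_t-p_t'\|_1\le\alpha/\gamma,\qquad \|p_t\bar G_t-p_t'\bar G_t'\|_1\le\Omega_t\alpha(1+R/\gamma).$$
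Since $|\bar G_t'|\le R\Omega_t$, we obtain $\int_0^1\mathbb E|v'-v|(X_t,t)\,dt\le\alpha\gamma^{-4}$. By (7), computing $\Lambda_\rho(v')$ under $p_t$ instead of $p_t'$ changes it by at most $\alpha\gamma^{-4}$.

For $B\ge1$ and $\alpha\le\gamma^9e^{-B}$, Theorem 2 now gives
$$\bar W_1(\Gamma',\Gamma)\le\frac\alpha\gamma+\gamma^5+\frac{2+C_d\ell_0}B,$$
where the first term accounts for the change of initial law. Choosing $B=C_{d,\delta}\ell_0$ makes this at most $\delta/2$.

Finally, $\mathbb E\alpha\le C_dn^{-1/(d+1)}$ for data in $B(0,4)$ (Fournier and Guillin, 2015). By Markov's inequality, the condition on $\alpha$ holds with probability at least $1-\delta/2$ once $n\ge e^{C'_{d,\delta}\ell_0}$. Since $\bar W_1\le1$, the result follows. ∎

The restriction $d\ge2$ is necessary for the statistical lower bound. On the line, $T$ is the monotone rearrangement, so $\Gamma$ is Lipschitz in its marginals with respect to $W_1$.

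## 5 Conclusion

For flow matching between independent samples with constant noise $\gamma$, the worst-case velocity accuracy required is $e^{-\Theta(1/\gamma)}$ in every fixed dimension $d\ge2$. The sample complexity of the coupling is $e^{\Theta(1/\gamma)}$. The exponential factor in the bound of Benton et al. (2024) therefore reflects a real instability, and their use of mid-path noise gives a real exponential gain.

The two lower bounds differ in scope. The failure of the generated law uses an error that oscillates at a very fine scale, which polynomial bounds on second derivatives would exclude. The failure of the coupling compares two exact flow matching fields. No regularity assumption satisfied by all true fields can exclude it.

These are worst-case results, and the constants in our construction are very small. We do not know whether the exponent $1/\gamma$ can be attained with $\lambda$ bounded independently of $\gamma$. We also do not know how large the batches must be for minibatch optimal transport to inherit the stability of the exact optimal coupling.

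## Appendix A. Estimates on the velocity field

### A.1 Proof of Lemma 1

Let $\mu,\mu'$ be bounded signed densities on $K$, and let $0<t<1$. Push the measures $\mu(a)\mu'(b)\,da\,db$ and $(b-a)\mu(a)\mu'(b)\,da\,db$ forward by $(a,b)\mapsto(1-t)a+tb$. We call the resulting density and flux the *beam* from $\mu$ to $\mu'$. It is bilinear in $(\mu,\mu')$.

Let $(p_t,j_t)$ be the beam from $m$ times the source to $m$ times the target. Then
$$v(x,t)=\frac{\mathbb E\big[j_t(x-\gamma_tZ)+\dot\gamma_tZ\,p_t(x-\gamma_tZ)\big]}{\mathbb E\,p_t(x-\gamma_tZ)}.\tag{8}$$
One of $t$ and $1-t$ is at least $1/2$, so $p_t+|j_t|\le C\gamma_*^{-2}$ everywhere. For $|x|\le r_0$, the values outside $B(0,2r_0)$ therefore contribute negligibly to the numerator and denominator. We now examine each component beam on $B(0,2r_0)$.

**Background to background.** In the coordinates $x_\pm$, this is a product of two one-dimensional problems, each with independent endpoints $Y,Y'$ uniform on an interval $[-a,a]$. By symmetry, take $t\ge1/2$. Given $(1-t)Y+tY'=z$, we have $Y'-Y=(z-Y)/t$, and $Y$ is uniform on
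$$[-a,a]\cap\Big[\frac{z-ta}{1-t},\frac{z+ta}{1-t}\Big].$$
For $|z|\le a/4$, this interval contains $[-a/2,a/2]$. It equals $[-a,a]$ when $t\ge3/4$, and otherwise its midpoint has modulus at most $4|z|$. The beam's density is thus bounded above and below by absolute constants, and its flux is $O(|x|)$.

**Spikes and background.** The beam from $\varsigma$ to $1_K$ has density at most $4r/t^2$. Each spike centre $a$ has $|a_+|=1$, while $|b_+|\le2$ on $K$. So this beam vanishes on $B(0,2r_0)$ for $t\le1/4$, and its density and flux are $O(r)$ there at all times. The reverse beam is likewise $O(r)$, and vanishes for $t\ge3/4$.

**Background and patterns.** The beam from $1_K$ to $g_i$ has density and flux
$$\frac1{(1-t)^2}\int1_K\Big(\frac{x-tb}{1-t}\Big)g_i(b)\,db,\qquad \frac1{(1-t)^3}\int(b-x)\,1_K\Big(\frac{x-tb}{1-t}\Big)g_i(b)\,db.$$
For $t\le1/2$, the indicator equals $1$ on the support of $g_i$. For $t\ge1/2$, both $|(x-tb)_\pm|/t$ lie within $1/100$ of $1/4$. The indicator then equals $1\{|(x-tb)_+|\le2(1-t)\}$.

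In either case the indicator depends only on $b_+$. Both integrals vanish by the moment conditions on $g_i$. The reverse beam vanishes by symmetry.

**Spikes and patterns.** Each remaining beam lies within $9r$ of a segment, possibly a single point, with endpoints among
$$-e_1,\quad-e_2,\quad(e_1+e_2)/2,\quad e_1/4,\quad e_2/4.$$
All these segments stay at distance more than $1/10$ from the origin, except $[-e_i,e_i/4]$. The beam from the spike at $-e_i$ to $g_i$ meets $B(0,2r_0)$ only when $|t-4/5|\le1/100$. Its reverse does so only when $|t-1/5|\le1/100$. Both are $O(r)$ there, since the spike has mass $r$ and $|g_i|\le1/2$.

Summing the beams gives $c\le p_t\le C$ and $|j_t|\le C(|x|+r)$ on $B(0,2r_0)$, with absolute constants. The lower bound on $p_t$ holds because both endpoint measures dominate $\frac121_K$. Part (a) follows from (8), with derivatives placed on the Gaussian kernel. For $t\le3/4$, every beam ending in a target pattern vanishes on $B(0,2r_0)$. This proves (b).

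For (c), note that $X_t/t=U_1+sU_0+\sigma Z$. The velocity $dy/d\tau$ is the conditional mean of its $\tau$-derivative, $-U_0+(\partial_\tau\sigma)Z$. For $t\ge3/4$, only two kinds of beam remain.

The first kind ends in the background. We have $y-sa\in K$ for every $a\in K$ and $|y|\le2r_0$, and the source is centred. These beams therefore have total density $m$ and flux $0$ in the $(y,\tau)$ variables.

The second kind goes from the spike at $-e_i$ to $g_i$. Write $U_0=-e_i+V$ and $U_1=e_i/4+z$. Then $X_t/t=z+\tau e_i+\Xi$, with $\tau$-derivative $e_i+\partial_\tau\Xi$. For $y\in[-r,r]^2$ and $|\Xi|\le r$,
$$r\,g_i(e_i/4+y-\tau e_i-\Xi)=m\,f_i(y-\Xi,\tau).$$
The event $|\Xi|>r$ contributes negligibly. So these two beams have total density $mQ_+$ and flux $m(Q+H)$.

Dividing the total flux by the total density gives (3). Dividing the total density by the total mass $m^2$ gives the density of $X_t/t$. ∎

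### A.2 Proof of Lemma 3

On $[3/4,5/6]$, concavity gives $|\dot\gamma_t|\le6\gamma_*$. With Assumption 1, this yields
$$|\Xi|+|\partial_\tau\Xi|\le C\gamma_*(1+|Z|),\qquad |\partial_\tau^2\Xi|+|\partial_\tau^3\Xi|\le C|Z|.$$
Put $\xi=\Xi/h$, which depends on $w$ through $\tau=h(\theta+w_+)$. Then
$$Q=\mathbb EF(w-\xi,\theta+\xi_+),\qquad H=\mathbb E\big[(\partial_\tau\Xi)\,F_+(w-\xi,\theta+\xi_+)\big].$$

Take $\gamma_*$ small enough that $h\le1/M$. Then $\xi$, $\partial_\tau\Xi$ and their first two $w$-derivatives are all at most $C(1+|Z|)/M$. The blocks have disjoint supports in $\theta$, so every $F^{\le k}$ has bounded derivatives up to order three. The chain rule gives, for the program $F^{\le k}$,
$$\|Q-F^{\le k}\|_{C^2}+\|H\|_{C^2}\le C/M,\qquad |H|\le C\gamma_*.$$
By (4), this proves the first estimate.

A part of the program at $\theta$-distance $u\ge1$ contributes only when $|\xi_+|\ge u$. This forces $1+|Z|\ge cMu$. For large $M$, its contribution to $Q$ and $H$ is therefore at most $CM^{-1}e^{-u^2}$ in $C^1$.

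Block $k+1$ vanishes for $\theta\le\theta_k+1$, which gives the second estimate. The component $F_{3-\iota}$ vanishes for $\theta\ge N-1$. Together with $|H|\le C\gamma_*$, this gives the third. ∎

## Appendix B. Regularity of the example

We prove Theorem 1(3). Let $\mu$ be the law of $S_t$ for the pair $(\pi,\pi)$, and let $\mu_0$ be its law when both endpoints are uniform on $K$. By Prékopa's theorem, $\mu_0$ is log-concave. The bounds on $\pi$ give
$$c\,\mu_0\le\mu\le C\gamma_*^{-4}\mu_0.$$

Condition on $S_t+uZ=x$, and call the two posteriors $\mu^x$ and $\mu_0^x$. Then $\mu^x\le C\gamma_*^{-4}\mu_0^x$, and $\mu_0^x$ is $u^{-2}$-strongly log-concave.

Let $\zeta$ be a unit linear functional, centred under $\mu_0^x$. Strong log-concavity makes $\zeta$ sub-Gaussian with variance proxy $u^2$ (Ledoux, 2001), so $\int e^{\zeta^2/(4u^2)}\,d\mu_0^x\le\sqrt2$. Jensen's inequality now gives
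$$\mathrm{Var}_{\mu^x}(\zeta)\le4u^2\log\int e^{\zeta^2/(4u^2)}\,d\mu^x\le Cu^2\log(1/\gamma_*).$$
This holds for every direction, every $x$ and every $u>0$. ∎
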